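\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\St}{St}

\begin{document}

\title{The Cost of Homogeneity in the Dual Majorizing Measure Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dual majorizing measure theorem describes the expected supremum of a canonical process with regular log-concave tails by separation trees whose parameters vary from node to node. We show that if the parameters may depend only on the generation, then the worst-case loss in dimension $d$ has order $\log^* d$, the iterated logarithm. The lower bound is attained by symmetric convex polytopes that do not depend on the distribution. The same law holds for lower bounds obtained from Frostman measures, or by comparison with stationary processes on finite groups. In infinite dimension we obtain a compact symmetric convex set with infinite expected supremum on which all these lower bounds stay bounded.
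\end{abstract}

\maketitle

\section{Introduction}

Let $(Y_i)_{i\ge1}$ be independent symmetric random variables with log-concave tails. This means that the functions
\[
U_i(x)=-\log\PP\{|Y_i|\ge x\}
\]
are convex, and we always normalize them by $U_i(1)=1$. The associated \emph{canonical process} is $X_t=\sum_i t_iY_i$, $t\in\ell^2$. For non-empty $T\subset\ell^2$ we write
\[
S(T)=\E\sup_{t\in T}X_t:=\sup\Big\{\E\max_{t\in T'}X_t:\ T'\subset T\text{ finite}\Big\}.
\]

Trees have been used to bound $S(T)$ from below since Fernique \cite{f75} proved that Dudley's entropy bound \cite{dudley} is sharp for stationary Gaussian processes; see \cite{maurey} for an account of that argument and \cite{bmm} for a recent Bernoulli counterpart. A stationary process looks the same near every point, so all branches of the tree can be treated alike. Talagrand's theorem for general Gaussian processes \cite{tal87} uses trees that adapt to the local geometry of $T$. Such trees were studied further by Gu\'edon and Zvavitch \cite{gz}, and algorithmically by Ding, Lee and Peres \cite{dlp} and by Borst et al.\ \cite{bdos}.

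Talagrand \cite{tal94} and Lata\l a \cite{lat97} extended the majorizing measure theorem to log-concave tails satisfying regularity conditions. A characterization without these conditions was recently given in \cite{hww1}. Hu, Ulyanov and Wang \cite{huw} gave a dual form of Lata\l a's theorem: $S(T)$ is equivalent to the largest size of a \emph{parameterized separation tree} in $T$. Hu, Wang and Wu \cite{hww2} extended this to abstract families of distances. Every node $A$ of such a tree has a branching parameter $\mathbf n(A)$ and a scale parameter $\mathbf j(A)$, and different branches may carry unrelated sequences of parameters.

The purpose of this paper is to determine how much of this freedom is needed. Call a tree \emph{homogeneous} if all its branches carry the same sequence of parameters. Let $H(T)$ be the supremum of the sizes of homogeneous trees in $T$. More generally, let $H_M(T)$ be the supremum over trees with at most $M$ different sequences. Trees with one generation correspond to Sudakov minoration, and by the classical entropy estimates they determine $S(T)$ in dimension $d$ up to a factor $O(\log d)$. We are not aware of a better earlier estimate for $H(T)$, or of an earlier example separating $H(T)$ from $S(T)$.

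Put $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$, and $\log^*d=\min\{i\ge1:\tow(i)\ge d\}$. Our main result is the following. The regularity conditions, their constant $C_0$, and the base $r\ge2$ of the scales are recalled in Section 2.

\begin{theorem}\label{main}
\begin{enumerate}[(i)]
\item Under conditions \eqref{c1} and \eqref{c2}, if $T\subset\ell^2$ lies in an affine subspace of dimension $d$, in particular if $|T|\le d$, then
\[
H(T)\lesssim_{C_0}S(T)\lesssim_{C_0,r}(\log^*d)\,H(T).
\]
\item For every $d\ge2$ there is a symmetric set $T\subset\mathbb R^d$ with $|T|\le d$ such that
\[
S(T)\gtrsim\log^*d,\qquad H(\conv T)\lesssim1.
\]
\item There is a compact symmetric convex set $K\subset\ell^2$ such that
\[
S(K)=\infty,\qquad H_M(K)\lesssim\log^*M\quad\text{for all }M\ge1.
\]
\end{enumerate}
The sets in (ii) and (iii) do not depend on the laws of the $Y_i$, the constants there are universal, and \eqref{c1} and \eqref{c2} are not needed for these two parts.
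\end{theorem}

Thus the dual theorem remains true with homogeneous trees up to a factor $\log^*d$. This factor cannot be removed by assuming convexity and symmetry, nor by allowing a bounded number of different branches.

The quantity $H(T)$ also has a probabilistic meaning. A \emph{stationary minorant} of $(X_t)_{t\in T}$ is a centered process $(Z_g)_{g\in G}$ on a finite group, with law invariant under left translations, for which there is a map $f:G\to T$ such that
\begin{equation}\label{minorant}
\|Z_g-Z_{g'}\|_p\le\|X_{f(g)}-X_{f(g')}\|_p\qquad(g,g'\in G,\ p\ge1).
\end{equation}
Let $\St(T)$ be the supremum of $\E\max_gZ_g$ over all stationary minorants.

\begin{theorem}\label{stat}
Under conditions \eqref{c1} and \eqref{c2}, $\St(T)\sim_{C_0,r}H(T)$ for every $T\subset\ell^2$. If the $Y_i$ are Gaussian, this remains true when only Gaussian minorants are allowed.
\end{theorem}

In particular, Fernique's theorem together with Gaussian comparison determines the Gaussian width of every subset of $\mathbb R^d$ up to a factor of order $\log^*d$, and in general no better.

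For Gaussian processes there is a further formulation. Let $B(t,\varepsilon)$ denote closed Euclidean balls. For finite $T$, the two forms of the majorizing measure theorem (see \cite[Section 1.1.1]{mn}) read
\[
S(T)\sim\inf_\mu\sup_{t\in T}\int_0^\infty\!\sqrt{\log\frac1{\mu(B(t,\varepsilon))}}\,d\varepsilon
\sim\sup_\mu\inf_{t\in T}\int_0^\infty\!\sqrt{\log\frac1{\mu(B(t,\varepsilon))}}\,d\varepsilon .
\]
Moving the supremum over $t$ inside the first integral gives Dudley's bound, which can lose a factor $\log d$. We show in Theorem \ref{gauss} that moving the infimum over $t$ inside the second integral gives $H(T)$. The worst-case loss of this dual Dudley bound is therefore of order $\log^*d$.

The proofs go through a functional $F(T)$ defined by a Frostman condition. For the upper bound we split the scales into $\log^*d$ blocks. On each block, conditioning makes the local behavior of a measure independent of the point. The lower bound comes from a decision tree in which every vertex has a scale of its own. Points of its convex hull are described by flows, and we show that suitable quantiles of a random flow bound the Frostman functional by a telescoping sum.

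Section 2 contains the definitions and the known results that we use. Section 3 introduces the Frostman functional. Part (i) of Theorem \ref{main} is proved in Section 4, and parts (ii) and (iii) in Section 5. Section 6 treats stationary minorants and the dual Dudley bound.

\section{Preliminaries}

We write $A\lesssim B$ if $A\le CB$ with a universal constant $C$, and $A\sim B$ if also $B\lesssim A$. Subscripts indicate the parameters on which the constants may depend. Lata\l a's regularity conditions, which we assume only where stated, are
\begin{align}
U_i(2s)&\le C_0U_i(s)\qquad(i\ge1,\ s\ge1),\label{c1}\\
U_i'(0)&\ge1/C_0\qquad(i\ge1).\label{c2}
\end{align}
Normalized Gaussian variables satisfy them with a universal $C_0$.

Let $\hat U_i(x)=x^2$ for $|x|\le1$ and $\hat U_i(x)=2U_i(|x|)-1$ for $|x|\ge1$. These functions are convex. Define the norms
\[
\mathcal N_u(t)=\sup\Big\{\sum_it_ia_i:\ \sum_i\hat U_i(a_i)\le u\Big\},\qquad |t|_n=\mathcal N_{2^n}(t)\quad(n\ge0).
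\]
Put $d_n(s,t)=|s-t|_n$, and let $\Delta_n(A)$ be the $d_n$-diameter of $A$. Throughout, $N_n=2^{2^n}$ for all $n\ge0$.

The function $u\mapsto\mathcal N_u(t)$ is non-decreasing, and by convexity $\mathcal N_u(t)/u$ is non-increasing. Hence
\begin{equation}\label{double}
|t|_n\le|t|_{n+1}\le2|t|_n .
\end{equation}
Since $\hat U_i(x)\ge|x|$ for $|x|\ge1$, splitting the coordinates according to whether $|a_i|\le1$ gives the second inequality in
\begin{equation}\label{l2linf}
\|t\|_2\le|t|_n\le2^{n/2}\|t\|_2+2^n\|t\|_\infty .
\end{equation}
The first follows by taking $a=t/\|t\|_2$. Under \eqref{c1} we have $\hat U_i(2x)\le8C_0\hat U_i(x)$, as one checks separately for $|x|\le1/2$, $1/2\le|x|\le1$ and $|x|\ge1$. Thus, with $\kappa=\lceil\log_2(8C_0)\rceil$,
\begin{equation}\label{grow}
|t|_{n+\kappa}\ge2|t|_n .
\end{equation}

We use three known facts about canonical processes.

\begin{theorem}\label{known}
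\begin{enumerate}[(a)]
\item (\cite{gk}, \cite[Example 3]{latmom}) For $p\ge1$ and $t\in\ell^2$, $\|X_t\|_p\sim\mathcal N_p(t)$.
\item (\cite{lat97}; see \cite[Theorem 14]{lt}) If $p\ge1$, $|A|\ge e^p$, and $\|X_s-X_t\|_p\ge u$ for all distinct $s,t\in A$, then $S(A)\gtrsim u$.
\item (\cite{lat97}; see \cite[Theorem 8.3.2]{talbook}) Under \eqref{c1} and \eqref{c2}, every finite $T$ has partitions $\mathcal A_n$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_n|\le N_n$, such that
\[
\max_{t\in T}\sum_{n\ge0}\Delta_n(A_n(t))\lesssim_{C_0}S(T),
\]
where $A_n(t)$ is the cell of $\mathcal A_n$ containing $t$.
\end{enumerate}
\end{theorem}

Apply (b) with $p=2^{n-4}$, so that $e^p\le N_{n-3}$, and take a maximal separated subset. With (a) and \eqref{double} this gives the following.

\begin{lemma}\label{sud}
If $n\ge4$ and $S(A)<\infty$, then $A$ can be covered by $N_{n-3}$ sets of $d_n$-diameter $\lesssim S(A)$.
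\end{lemma}

We also need the ultrametric skeleton theorem of Mendel and Naor \cite[Theorem 1.1]{mn}, with their parameter $\varepsilon$ equal to $1/2$.

\begin{theorem}\label{skeleton}
There is a universal $L\ge1$ with the following property. For every finite metric space $(\Omega,D)$ with a probability measure $\mu$, there are a subset $\Omega'$, an ultrametric $D'$ on $\Omega'$ with $D\le D'\le LD$, and a probability measure $\nu$ on $\Omega'$ such that closed balls satisfy
\[
\nu(B_D(t,R))\le\mu(B_D(t,LR))^{1/2}\qquad(t\in\Omega,\ R\ge0).
\]
\end{theorem}

We now recall the trees of \cite{huw}. Fix $r\ge2$. A \emph{tree} in $T$ is a finite family of non-empty subsets of $T$, any two of which are disjoint or nested, with a largest element called the root. Children, leaves and generations are defined by inclusion, and $p(A)$ is the parent of $A$. Suppose that every node $A$ other than the root carries integers $\mathbf n(A)\ge0$ and $\mathbf j(A)$. Put
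\[
a(A)=2^{\mathbf n(A)}r^{-\mathbf j(A)},\qquad V(A)=\{x\in\ell^2:|x|_{\mathbf n(A)}\le a(A)\}.
\]
In the notation of \cite{huw}, $V(A)$ is the ball $B_{\mathbf j(A)}(2^{\mathbf n(A)})$.

\begin{definition}[Parameterized separation tree]\label{tree}
Such a tree $\mathcal T$ is a parameterized separation tree if, for every node $A$ other than the root,
\begin{enumerate}
\item $p(A)$ has exactly $N_{\mathbf n(A)}$ children;
\item $\mathbf n(A)>\mathbf n(p(A))$ and $V(A)\subset V(p(A))$, unless $p(A)$ is the root;
\item $(A+V(A))\cap(A'+V(A'))=\varnothing$ for every other child $A'$ of $p(A)$.
\end{enumerate}
A branch is the sequence $A_1\supset\dots\supset A_h$ of all nodes, other than the root, that contain a given leaf. Its type is $(\mathbf n(A_k),\mathbf j(A_k))_{k\le h}$. The size $\tau(\mathcal T)$ is the minimum of $\sum_ka(A_k)$ over all branches.
\end{definition}

We let $H_M(T)$ be the supremum of $\tau(\mathcal T)$ over trees with at most $M$ types, and $H(T)=H_1(T)$. For a homogeneous tree we write $n_k,a_k,V_k$ for the common values in generation $k$. We call it \emph{strongly nested} if $V_{k+1}\subset\frac12V_k$ for all $k$. Let $H^\circ(T)\le H(T)$ be the supremum of the sizes of strongly nested homogeneous trees.

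\begin{remark}
Compared with \cite{huw}, we work with finite trees and omit the parameters of the root, the nodes of weight zero, and a factor $\log2$ in the size. We also take $N_0=2$, so that trees detect the diameter. Indeed, two points $s\ne t$ form a tree with $n_1=0$ and $d_0(s,t)/(4r)<a_1\le d_0(s,t)/4$. Therefore
\begin{equation}\label{diamH}
\Delta_0(T)\le4rH^\circ(T).
\end{equation}
\end{remark}

\section{Frostman condition}

From now on, all measures are finitely supported probability measures.

\begin{definition}[Frostman functional]
For a measure $\mu$ on $T$ and $n\ge0$, put
\[
\rho_n(\mu)=\min\{\Delta_n(A):A\subset\supp\mu,\ \mu(A)>1/N_n\},\qquad F(T)=\sup_\mu\sum_{n\ge0}\rho_n(\mu).
\]
\end{definition}

Thus $\mu$ satisfies a Frostman condition: every set of $d_n$-diameter less than $\rho_n(\mu)$ has mass at most $1/N_n$. We have $\rho_n(\mu)=0$ as soon as some atom has mass greater than $1/N_n$. The functional $F$ is monotone under inclusion and positively homogeneous. Uniform measures on two points show that
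\begin{equation}\label{diamF}
\Delta_0(T)\le F(T).
\end{equation}

Majorizing measures use instead the local radii
\[
\sigma_n(\mu,t)=\min\big\{\sigma\ge0:\mu\{s:d_n(s,t)\le\sigma\}>1/N_n\big\}.
\]
The next two lemmas bound the local radii in terms of $F$.

\begin{lemma}\label{cond}
Let $\mu$ be a measure on $T$, and let $E\subset\supp\mu$ satisfy $\mu(E)\ge1/N_a$ for an integer $a\ge0$. Then
\[
\sum_{n>a}\min_{t\in E}\sigma_n(\mu,t)\le2F(T).
\]
\end{lemma}

\begin{proof}
Let $\nu=\mu(\,\cdot\mid E)$ and $n>a$. Choose $A\subset E$ attaining $\rho_{n-1}(\nu)$. Then $\mu(A)>1/(N_{n-1}N_a)\ge1/N_n$. For $t\in A$ it follows that $\sigma_n(\mu,t)\le\Delta_n(A)\le2\rho_{n-1}(\nu)$. Now sum over $n$.
\end{proof}

Define integers $\beta_0=32$ and $\beta_{i+1}=2^{\beta_i/4}$. By induction, $\beta_i\ge32\tow(i)$.

\begin{lemma}\label{blocks}
For every measure $\mu$ on $T$ and every $\ell\ge1$,
\[
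\int\sum_{n=0}^{\beta_\ell}\sigma_n(\mu,t)\,d\mu(t)\lesssim\ell F(T).
\]
\end{lemma}

\begin{proof}
We may assume that $T=\supp\mu$ and $\Delta_0(T)=1$. Then $F(T)\ge1$ and $\sigma_n(\mu,t)\le2^n$, so the terms with $n\le32$ contribute a universal constant. It suffices to show that, for $a=\beta_i$ and $b=\beta_{i+1}$,
\begin{equation}\label{oneblock}
\int\sum_{a<n\le b}\sigma_n(\mu,t)\,d\mu(t)\le2F(T)+2.
\end{equation}

Partition $T$ according to the value of the vector $(\lfloor2^n\sigma_n(\mu,t)\rfloor)_{a<n\le b}$. Its $n$-th entry takes at most $2^{2n+1}$ values, so there are at most $2^{(b+1)^2}$ classes. The integrand is at most $2^{b+1}$, and $N_a=2^{b^4}$. Hence the classes of mass less than $1/N_a$ contribute at most
\[
2^{(b+1)(b+2)-b^4}\le1 .
\]
On any other class $E$ we have $\sigma_n(\mu,t)\le\min_{s\in E}\sigma_n(\mu,s)+2^{-n}$ for $a<n\le b$. By Lemma \ref{cond}, the integrand is at most $2F(T)+1$ on $E$. This proves \eqref{oneblock}.
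\end{proof}

\begin{proposition}\label{types}
For every $T$ we have $H(T)\le F(T)$, and $H_M(T)\lesssim(\log^*M)F(T)$ for all $M\ge1$.
\end{proposition}

\begin{proof}
Given a parameterized separation tree, choose one point in every leaf. Let $\mu$ be the measure on these points that splits the mass of each node equally among its children.

Suppose first that the tree is homogeneous. Points in different siblings of generation $k$ have $d_{n_k}$-distance greater than $2a_k$. A set of $d_{n_k}$-diameter at most $2a_k$ therefore meets at most one child of each node of generation $k-1$, and has mass at most $1/N_{n_k}$. Thus $\rho_{n_k}(\mu)>2a_k$. The $n_k$ are distinct, so the first claim follows.

Now suppose that there are at most $M$ types. Let $t\in\supp\mu$, and let $A\ni t$ be a node other than the root. If $s\in\supp\mu\setminus A$, there are distinct siblings $A'\supset A$ and $A''\ni s$. Since $t+V(A)\subset A'+V(A')$, we have $s\notin t+V(A)$. Hence $\mu(t+V(A))\le\mu(A)\le1/N_{\mathbf n(A)}$, and so
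\begin{equation}\label{localtree}
a(A)\le\sigma_{\mathbf n(A)}(\mu,t).
\end{equation}

Put $\ell=\log^*M$, and partition $\supp\mu$ by type. The classes of mass at least $1/(2M)$ have total mass at least $1/2$. By Lemma \ref{blocks}, one of them, say $E$, contains a point $t$ with $\sum_{n\le\beta_\ell}\sigma_n(\mu,t)\lesssim\ell F(T)$. By \eqref{localtree}, this bounds the total weight of the nodes on the branch of $t$ with $\mathbf n(A)\le\beta_\ell$. All points of $E$ have the same type, so each node $A$ on this branch satisfies $a(A)\le\min_{s\in E}\sigma_{\mathbf n(A)}(\mu,s)$. Since $N_{\beta_\ell}\ge2M$, Lemma \ref{cond} bounds the total weight of the remaining nodes by $2F(T)$.
\end{proof}

\begin{remark}
The proof of $H(T)\le F(T)$ does not use the inclusion $V(A)\subset V(p(A))$, which is not required of the trees in \cite{hww2}. All our statements about $H(T)$ hold with or without it.
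\end{remark}

\section{The proof of the upper bound}

Under the assumptions of Theorem \ref{main}(i), we prove the chain
\[
H(T)\le F(T)\overset{(1)}{\lesssim}_{C_0}S(T)\overset{(2)}{\lesssim}(\log^*d)F(T)\overset{(3)}{\lesssim}_{C_0,r}(\log^*d)H(T).
\]
Its first inequality is in Proposition \ref{types}.

\subsection{The proof of inequality (1)}

\begin{proposition}\label{FS}
Under \eqref{c1} and \eqref{c2}, $F(T)\lesssim_{C_0}S(T)$ for every $T$.
\end{proposition}

\begin{proof}
Given $\mu$, apply Theorem \ref{known}(c) to its support. For $n\ge1$, the cells of $\mathcal A_{n-1}$ of mass at most $1/N_n$ have total mass at most $N_{n-1}/N_n\le1/2$. Every other cell $A$ satisfies $\rho_n(\mu)\le2\Delta_{n-1}(A)$. Consequently,
\[
\rho_n(\mu)\le4\int\Delta_{n-1}(A_{n-1}(t))\,d\mu(t).
\]
Sum over $n\ge1$, and add $\rho_0(\mu)\le\Delta_0(\supp\mu)$.
\end{proof}

\subsection{The proof of inequality (2)}
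We combine Lemma \ref{blocks} with Fernique's idea of chaining along the law of the maximizer.

\begin{proposition}\label{SF}
If $T$ lies in an affine subspace of dimension $d$, then $S(T)\lesssim(\log^*d)F(T)$.
\end{proposition}

\begin{proof}
We may assume that $T$ is finite and $\Delta_0(T)=1$, so that $F(T)\ge1$. Let $t^*$ be a measurable maximizer of $X_t$ over $T$, and let $\mu$ be its law. Put $\ell=\log^*d$, so that $\beta_\ell\ge32d$. Let $T_0$ consist of one point of $T$. For $n\ge1$ we choose $T_n\subset T$ with $|T_n|\le N_{n+1}$ as follows.

If $n\le\beta_\ell$, take $N_{n+1}$ independent samples from $\mu$. They miss a given set of mass greater than $1/N_n$ with probability at most $e^{-N_n}$. Some realization $T_n$ therefore satisfies
\[
\int d_n(t,T_n)\,d\mu(t)\le\int\sigma_n(\mu,t)\,d\mu(t)+2^ne^{-N_n}.
\]
If $n>\beta_\ell$, let $T_n$ be a maximal $4^{-n}$-separated subset of $(T,d_0)$. Comparing volumes gives $|T_n|\le(1+2\cdot4^n)^d\le2^{d(2n+2)}\le N_{n+1}$. Moreover, $d_n(t,T_n)\le2^{-n}$ on $T$, and $T_n=T$ for large $n$. By Lemma \ref{blocks},
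\begin{equation}\label{nets}
\sum_{n\ge0}\E\,d_n(t^*,T_n)\lesssim\ell F(T).
\end{equation}

Let $\pi_n$ be a point of $T_n$ nearest to $t^*$ for $d_n$. Fix $n\ge1$ and put $p=2^{n+2}$. Every $W\in L^p$ satisfies
\[
W\le4\|W\|_p+|W|\mathbf 1_{\{|W|>4\|W\|_p\}},
\]
and the last term has mean at most $4^{1-p}\|W\|_p$. Apply this to the at most $2^p$ variables $X_s-X_{s'}$ with $s\in T_n$ and $s'\in T_{n-1}$. Their $L^p$-norms are $\lesssim d_n(s,s')\le2^n$. Hence
\begin{align*}
\E(X_{\pi_n}-X_{\pi_{n-1}})&\lesssim\E\,d_n(\pi_n,\pi_{n-1})+2^{n-p}\\
&\le\E\,d_n(t^*,T_n)+2\,\E\,d_{n-1}(t^*,T_{n-1})+2^{n-p}.
\end{align*}
The left sides sum to $\E X_{t^*}=S(T)$, and \eqref{nets} completes the proof.
\end{proof}

\subsection{The proof of inequality (3)}
Mendel and Naor \cite{mn} use skeletons to transfer Frostman conditions to ultrametric subsets. Their theorem concerns a single metric, so we first encode the relevant distances $d_n$ in one metric.

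\begin{proposition}\label{FH}
Under \eqref{c1} and \eqref{c2}, $F(T)\lesssim_{C_0,r}H^\circ(T)$ for every $T$. Consequently, $F(T)$, $H(T)$ and $H^\circ(T)$ are equivalent up to constants depending on $C_0$ and $r$.
\end{proposition}

\begin{proof}
Fix $\mu$ and write $\rho_n=\rho_n(\mu)$. Since $\rho_0+\rho_1+\rho_2\le7\Delta_0(T)$, by \eqref{diamH} it suffices to bound $\sum_{n\ge3}\rho_n$, which we may assume positive. With $L$ from Theorem \ref{skeleton}, put
\[
\theta=2^{1/(2\kappa)},\qquad\eta=\frac1{3L^2},\qquad\Lambda=\max\{3L^2,16r\},
\]
and fix an integer $q\ge2$ with $\theta^q\ge2\Lambda$.

\emph{Step 1: selection of scales.} This is a variant of \cite[Lemma 2.9.5]{talbook}. Call $m\ge3$ good if $\rho_m>0$ and $\rho_l\le\theta^{l-m}\rho_m$ for all $l\ge m$. If $n\ge3$ and $\rho_n>0$, any maximizer $m\ge n$ of $\theta^{-m}\rho_m$ is good and satisfies $\rho_n\le\theta^{n-m}\rho_m$. Summing a geometric series and keeping the best residue class modulo $q$, we obtain good indices $m_1<\dots<m_h$, with gaps at least $q$, such that
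\begin{equation}\label{select}
\sum_{n\ge3}\rho_n\le\frac q{1-\theta^{-1}}\sum_{k=1}^h\rho_{m_k}.
\end{equation}
Define $\|x\|_{(k)}=|x|_{m_k}/\rho_{m_k}$. By \eqref{grow}, $|x|_m\ge\frac12\theta^{2(m-n)}|x|_n$ for $m\ge n$. Since $m_k$ is good,
\begin{equation}\label{lac}
\|x\|_{(k+1)}\ge\Lambda\|x\|_{(k)}.
\end{equation}

\emph{Step 2: a single metric.} On $\Omega=\supp\mu$ consider the metric
\[
D(s,t)=\max_{k\le h}\Lambda^{-k}\min\{1,\|s-t\|_{(k)}\}.
\]
For $\Lambda^{-1}\le\delta<1$ and $k\le h$,
\begin{equation}\label{balls}
D(s,t)\le\delta\Lambda^{-k}\quad\Longleftrightarrow\quad\|s-t\|_{(k)}\le\delta .
\end{equation}
The forward implication follows from the $k$-th term of the maximum. For the converse, the terms with index $l\le k$ are at most $\delta\Lambda^{-k}$ by \eqref{lac}, and the others are at most $\Lambda^{-k-1}$.

Take $\Omega'$, $D'$ and $\nu$ from Theorem \ref{skeleton}. Let $\mathcal P_k$ be the partition of $\Omega'$ into closed $D'$-balls of radius $\Lambda^{-k}/(3L)$. These partitions refine one another. Put $n_k=m_k-3$ and $b_k=N_{n_k}$. By \eqref{balls}, a $D$-ball of radius $\Lambda^{-k}/3$ has $d_{m_k}$-diameter less than $\rho_{m_k}$, so its $\mu$-mass is at most $1/N_{m_k}=b_k^{-8}$. Therefore
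\begin{equation}\label{cells}
\nu(P)\le b_k^{-4}\qquad(P\in\mathcal P_k).
\end{equation}
If $s,t$ lie in different cells of $\mathcal P_k$, then $D(s,t)>\eta\Lambda^{-k}$. By \eqref{balls} and \eqref{double},
\begin{equation}\label{sep}
|s-t|_{n_k}>\eta\rho_{m_k}/8 .
\end{equation}

\emph{Step 3: the tree.} Starting from the root $\Omega'$, we construct nodes of generation $k$ that are unions of cells of $\mathcal P_k$ and have $\nu$-mass at least $b_k^{-4}$. A node of generation $k-1$ has mass at least $1/b_k$, because $b_k\ge b_{k-1}^4$ for $k\ge2$. Collect its $\mathcal P_k$-cells one at a time, and close a group as soon as its mass reaches $b_k^{-4}$. By \eqref{cells}, each group has mass less than $2b_k^{-4}$. Since $2b_k^{-3}\le1/b_k$, we can form $b_k$ groups. These are the children of the node.

Choose $j_k\in\mathbb Z$ so that $a_k=2^{n_k}r^{-j_k}$ satisfies
\[
\frac{\eta\rho_{m_k}}{16r}<a_k\le\frac{\eta\rho_{m_k}}{16},
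\]
and give generation $k$ the parameters $(n_k,j_k)$. Condition (3) of Definition \ref{tree} follows from \eqref{sep}. If $x\in V_{k+1}$, then $\|x\|_{(k+1)}\le\eta/2$, and \eqref{lac} gives
\[
|x|_{n_k}\le|x|_{m_k}\le\frac{\eta\rho_{m_k}}{2\Lambda}\le\frac{a_k}2 .
\]
The tree is thus homogeneous and strongly nested. Its size is at least $\frac\eta{16r}\sum_k\rho_{m_k}$, and we conclude by \eqref{select}.
\end{proof}

Propositions \ref{types}, \ref{FS}, \ref{SF} and \ref{FH} prove Theorem \ref{main}(i).

\section{The extremal example}

Conditions \eqref{c1} and \eqref{c2} are not used in this section.

\subsection{Construction}
For $v\ge1$ put $m_v=2^{v^2}$, and split the coordinates into consecutive blocks $I_1,I_2,\dots$ with $|I_v|=m_v$. Consider the infinite rooted tree whose vertices are the positive integers, numbered generation by generation from the root $1$, in which $v$ has $2^{m_v}$ children. Write $c(v)$ for the set of children of $v$. Note that $w>v$ for $w\in c(v)$. Let
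\[
Q_v=\{x:\ \supp x\subset I_v,\ \|x\|_\infty\le1/m_v\},
\]
and enumerate the vertices of this cube as $u_w$, $w\in c(v)$. Define
\[
\Gamma_h=\Big\{\sum_{k=1}^h\epsilon_ku_{w_k}:\ w_0=1,\ w_k\in c(w_{k-1}),\ \epsilon_k\in\{-1,0,1\}\Big\},
\qquad K=\overline{\bigcup_{h\ge1}\conv\Gamma_h}.
\]
The sets $\Gamma_h$ are finite, symmetric and increasing, so $K$ is symmetric and convex. The restriction $x^{(v)}$ of any $x\in K$ to $I_v$ belongs to $Q_v$. Thus $\|x^{(v)}\|_2^2\le1/m_v$, which shows that $K$ is compact and $\Delta_0(K)\lesssim1$. By \eqref{l2linf},
\begin{equation}\label{cube}
|x|_n\le2^{(n-v^2)/2}+2^{n-v^2}\qquad(x\in Q_v).
\end{equation}

\begin{lemma}\label{large}
We have $S(\Gamma_h)\ge h/e$. Both $|\Gamma_h|$ and the number of coordinates used by $\Gamma_h$ are at most $\tow(4h+1)$.
\end{lemma}

\begin{proof}
Define a random path as follows. If $w_{k-1}=v$, let $w_k$ be the child for which $u_{w_k}$ has the signs of $(Y_i)_{i\in I_v}$, counting zero as positive. The event $\{w_{k-1}=v\}$ depends only on the blocks of the strict ancestors of $v$. Since $\E|Y_i|\ge\PP\{|Y_i|\ge1\}=1/e$, independence gives
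\[
\E X_{u_{w_k}}=\sum_v\PP\{w_{k-1}=v\}\frac1{m_v}\sum_{i\in I_v}\E|Y_i|\ge\frac1e .
\]
Summing over $k\le h$ proves the first claim.

Let $y_k$ be the number of vertices in generations $0,\dots,k$. Then $y_0=1$ and
\[
y_{k+1}=1+\sum_{v\le y_k}2^{m_v}\le2^{m_{y_k}+1}\le2^{2^{y_k^2+1}}.
\]
Since $y^2+1\le2^{2^y}$ for integers $y\ge1$, we get $y_h\le\tow(4h)$. The set $\Gamma_h$ uses the first $\sum_{v\le y_{h-1}}m_v\le y_h$ coordinates, and $|\Gamma_h|\le3^hy_h\le\tow(4h)^2\le\tow(4h+1)$.
\end{proof}

\subsection{Quantiles of flows}
The next lemma is the main step. For any measure it finds, for each block $v$, a set of not too small mass on which $x^{(v)}$ lies within $\delta_vQ_v$ of a set with small expected supremum. The numbers $\delta_v$ have sum at most $1$ over the whole tree, rather than over each generation.

\begin{lemma}\label{flow}
Let $\mu$ be a measure on $\conv\Gamma_h$. There are numbers $\delta_v\ge0$ with $\sum_{v\ge1}\delta_v\le1$, sets $E_v\subset\supp\mu$, and sets $R_v\subset\ell^2$ such that, for every $v\ge1$,
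\[
\mu(E_v)\ge\tfrac12\,3^{-v},\qquad S(R_v)\lesssim m_v^{-1/2},\qquad x^{(v)}\in R_v+\delta_vQ_v\quad(x\in E_v).
\]
\end{lemma}

\begin{proof}
For each $x\in\supp\mu$, fix a representation as a convex combination of points of $\Gamma_h$, each given with a path and signs. Let $f_w(x)$ be the total weight of the paths through $w$. For $w>1$, let $s_w(x)$ be the same sum with each weight multiplied by the sign attached to $w$. Both vanish beyond generation $h$. Then $f_1=1$ and
\begin{equation}\label{floweq}
\sum_{w\in c(v)}f_w(x)\le f_v(x),\qquad|s_w(x)|\le f_w(x),\qquad x^{(v)}=\sum_{w\in c(v)}s_w(x)u_w .
\end{equation}

Define the quantiles
\[
g_v=\min\{g\ge0:\mu\{f_v\le g\}\ge3^{-v}\}.
\]
Then $g_v\le1$ and $\mu\{f_v<g_v\}\le3^{-v}$. Put
\[
E_v=\{f_v\le g_v\}\cap\bigcap_{w\in c(v)}\{f_w\ge g_w\},\qquad\delta_v=g_v-\sum_{w\in c(v)}g_w .
\]
The children of $v$ are distinct integers greater than $v$. Hence
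\[
\mu(E_v)\ge3^{-v}-\sum_{w>v}3^{-w}=\tfrac12\,3^{-v}.
\]
For $x\in E_v$, \eqref{floweq} gives
\begin{equation}\label{excess}
0\le\sum_{w\in c(v)}(f_w(x)-g_w)\le\delta_v .
\end{equation}
As $E_v$ is non-empty, $\delta_v\ge0$. The sum of $\delta_v$ over generations $0,\dots,k$ telescopes to $g_1$ minus the sum of $g_w$ over generation $k+1$. Therefore $\sum_v\delta_v\le1$.

Finally, let
\[
R_v=\Big\{\sum_{w\in c(v)}\lambda_wu_w:\ |\lambda_w|\le g_w\Big\}.
\]
For $x\in E_v$, write $s_w(x)=\lambda_w+\lambda'_w$ with $|\lambda_w|\le g_w$ and $|\lambda'_w|\le f_w(x)-g_w$. By \eqref{excess}, $x^{(v)}\in R_v+\delta_vQ_v$. Since $\sum_{w\in c(v)}g_w\le g_v\le1$, Theorem \ref{known}(a) and \eqref{cube} with $n=0$ give
\[
S(R_v)=\sum_{w\in c(v)}g_w\E|X_{u_w}|\lesssim m_v^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The Frostman functional of the example}

\begin{theorem}\label{small}
We have $F(K)\lesssim1$.
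\end{theorem}

\begin{proof}
For fixed weights, $\sum_n\rho_n(\mu)$ is a finite sum of continuous functions of the positions of the atoms. We may therefore assume that $\mu$ is supported on some $\conv\Gamma_h$, and apply Lemma \ref{flow}. The terms with $n\le12$ contribute a universal constant. The integers $n\ge13$ are partitioned by the windows
\[
J_v=\{n:v^2-v<n\le v^2+v\},\qquad v\ge4 .
\]
We claim that
\begin{equation}\label{window}
\rho_n(\mu)\lesssim\delta_v2^{-|n-v^2|/2}+2^{-v/2}\qquad(n\in J_v).
\end{equation}
Fix $v\ge4$ and $n\in J_v$. Every $x\in E_v$ is a sum of four terms: its part in the earlier blocks, its part in the later blocks, a point of $R_v$, and a point of $\delta_vQ_v$. We cover the possible values of each term.

\emph{Earlier blocks.} The vector $\sum_{w<v}x^{(w)}$ belongs to $[-1,1]^m$, where
\[
m=\sum_{w<v}m_w\le2^{(v-1)^2+1}\le2^{n-v+1}.
\]
Divide each side of this cube into $N_{v-4}$ equal parts. This gives $N_{v-4}^m\le N_{n-3}$ subcubes. By \eqref{l2linf}, each has $d_n$-diameter at most
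\[
2^{n+2}/N_{v-4}\le2^{v^2+v+2-2^{v-4}}\lesssim2^{-v/2}.
\]

\emph{Later blocks.} If $w>v$, then $n-w^2\le-w$. By \eqref{cube},
\[
\Big|\sum_{w>v}x^{(w)}\Big|_n\le2\sum_{w>v}2^{-w/2}\lesssim2^{-v/2},
\]
so a single set suffices.

\emph{The set $R_v$.} By Lemma \ref{sud}, it is covered by $N_{n-3}$ sets of $d_n$-diameter $\lesssim m_v^{-1/2}\le2^{-v/2}$.

\emph{The cube $\delta_vQ_v$.} Put $l=n-v^2$. If $l\le3$, then \eqref{cube} gives $\Delta_n(\delta_vQ_v)\lesssim\delta_v2^{-|l|/2}$. If $l>3$, divide each side into $N_{l-3}$ equal parts. This gives $N_{l-3}^{m_v}=N_{n-3}$ subcubes, each of $d_n$-diameter at most $\delta_v2^{l+2}/N_{l-3}\lesssim\delta_v2^{-l/2}$.

Taking Minkowski sums, we cover $E_v$ by at most $N_{n-3}^3$ sets whose $d_n$-diameters are bounded as in \eqref{window}. Since $n-3\ge2v+2$, we have $N_{n-3}>2\cdot3^v$. One of these sets therefore has mass at least
\[
\frac{3^{-v}}{2N_{n-3}^3}>N_{n-3}^{-4}>\frac1{N_n}.
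\]
This proves \eqref{window}. Summing first over each window, we obtain
\[
\sum_{n\ge13}\rho_n(\mu)\lesssim\sum_{v\ge4}\big(\delta_v+v2^{-v/2}\big)\lesssim1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Lemma \ref{large} gives $S(K)=\infty$. Theorem \ref{small} and Proposition \ref{types} give $H_M(K)\lesssim\log^*M$. This is (iii).

For (ii), let $\ell=\log^*d$. If $\ell\ge6$, take $T=\Gamma_h$ with $h=\lfloor(\ell-2)/4\rfloor$. Then $\tow(4h+1)<d$, so Lemma \ref{large} gives $T\subset\mathbb R^d$, $|T|\le d$ and $S(T)\gtrsim\ell$. If $\ell\le5$, take $T=\{u_2,-u_2\}\subset\mathbb R^2$, for which $S(T)=\E|X_{u_2}|\gtrsim1$. In both cases $\conv T\subset K$, so $H(\conv T)\lesssim1$.
\end{proof}

\section{Applications}

\subsection{Stationary minorants}
Both directions below adapt the classical arguments for stationary Gaussian processes \cite{dudley,f75}.

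\begin{proof}[Proof of Theorem \ref{stat}]
By Proposition \ref{FH}, it suffices to prove $H^\circ(T)\lesssim\St(T)\lesssim F(T)$.

Let $(Z_g)_{g\in G}$ and $f$ be as in \eqref{minorant}, and let $\mu$ be the image under $f$ of the uniform measure on $G$. Put $D_n(g,g')=\|Z_g-Z_{g'}\|_{2^{n+2}}$. The preimage of a set attaining $\rho_n(\mu)$ has density greater than $1/N_n$. Its $D_n$-diameter is at most $C\rho_n(\mu)$, by Theorem \ref{known}(a) and \eqref{double}. By stationarity, every closed $D_n$-ball of radius $C\rho_n(\mu)$ has density greater than $1/N_n$. A maximal set with mutual distances greater than $2C\rho_n(\mu)$ thus has fewer than $N_n$ points.

We obtain maps $\pi_n:G\to G$ with fewer than $N_n$ values and $D_n(g,\pi_n(g))\le2C\rho_n(\mu)$. The map $\pi_0$ is constant, and $Z_{\pi_n(g)}=Z_g$ almost surely for large $n$. For $n\ge1$ there are at most $N_{n+1}$ pairs $(\pi_n(g),\pi_{n-1}(g))$. Bounding a maximum by a sum of $2^{n+1}$-th powers, we get
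\[
\E\max_g|Z_{\pi_n(g)}-Z_{\pi_{n-1}(g)}|\le2\max_g\|Z_{\pi_n(g)}-Z_{\pi_{n-1}(g)}\|_{2^{n+1}}\lesssim\rho_n(\mu)+\rho_{n-1}(\mu).
\]
Since $Z$ is centered, summation gives $\E\max_gZ_g\lesssim F(T)$.

Conversely, take a strongly nested homogeneous tree with $h$ generations. Numbering the children of each node identifies the leaves with $G=\prod_{k\le h}\mathbb Z/N_{n_k}\mathbb Z$. Let $f(g)$ be a point of the leaf $g$. Let $\xi_k$ take each of the values $\pm1$ with probability $1/(2N_{n_k})$, and the value $0$ otherwise. The maximum of $N_{n_k}$ independent copies of $\xi_k$ has mean at least $1-e^{-1/2}-1/16>1/4$. Moreover,
\[
\|\xi_k\|_p=2^{-2^{n_k}/p}\le\min\{1,p2^{-n_k}\}.
\]
The monotonicity properties of $\mathcal N_u$ and Theorem \ref{known}(a) now give
\begin{equation}\label{steps}
\|\xi_k\|_p\,|x|_{n_k}\lesssim\|X_x\|_p\qquad(x\in\ell^2,\ p\ge1).
\end{equation}

With independent copies $\xi_{k,(g_1,\dots,g_k)}$ of the $\xi_k$, define
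\[
Z_g=\sum_{k=1}^ha_k\,\xi_{k,(g_1,\dots,g_k)} .
\]
This process is centered and stationary. Choosing $g_1,g_2,\dots$ greedily gives $\E\max_gZ_g\gtrsim\sum_ka_k$. Suppose that $g$ and $g'$ first differ in coordinate $k$, and put $x=f(g)-f(g')$. Then $x\notin V_k$, and $V_k\supset2^{l-k}V_l$ for $l\ge k$. Thus $a_l\le2^{k-l}|x|_{n_l}$, and \eqref{steps} yields
\[
\|Z_g-Z_{g'}\|_p\le2\sum_{l\ge k}a_l\|\xi_l\|_p\lesssim\|X_x\|_p .
\]
A universal multiple of $Z$ is therefore a stationary minorant.

If the $Y_i$ are Gaussian, then $|x|_n\sim2^{n/2}\|x\|_2$, and we take $\xi_k$ centered Gaussian with variance $2^{-n_k}$ instead. The maximum of $N_{n_k}$ copies again has mean $\gtrsim1$, and \eqref{steps} holds. The same construction then gives a Gaussian minorant.
\end{proof}

\subsection{The dual Dudley bound}
For $T\subset\ell^2$ put
\[
\mathcal D(T)=\sup_\mu\int_0^\infty\inf_{t\in T}\sqrt{\log\frac1{\mu(B(t,\varepsilon))}}\,d\varepsilon ,
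\]
where $\mu$ runs over finitely supported probability measures on $T$.

\begin{theorem}\label{gauss}
Let the $Y_i$ be Gaussian. Then $\mathcal D(T)\sim F(T)\sim_rH(T)$ for every $T\subset\ell^2$. In particular,
\[
\mathcal D(T)\lesssim S(T)\lesssim(\log^*d)\,\mathcal D(T)\qquad(T\subset\mathbb R^d),
\]
and the order $\log^*d$ is attained by symmetric convex polytopes.
\end{theorem}

\begin{proof}
Given $\mu$, let $q(\varepsilon)$ be the largest mass of a set of Euclidean diameter at most $\varepsilon$. Then
\[
q(\varepsilon)\le\sup_{t\in T}\mu(B(t,\varepsilon))\le q(2\varepsilon),
\]
so the integral in $\mathcal D(T)$ is equivalent to $\int_0^\infty\sqrt{\log(1/q(\varepsilon))}\,d\varepsilon$. Since $|x|_n\sim2^{n/2}\|x\|_2$,
\[
\sum_{n\ge0}\rho_n(\mu)\sim\int_0^\infty\sum_{n\ge0}2^{n/2}\mathbf 1_{\{q(\varepsilon)\le1/N_n\}}\,d\varepsilon
\sim\int_{\{q\le1/2\}}\sqrt{\log\frac1{q(\varepsilon)}}\,d\varepsilon .
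\]
The integral over $\{q>1/2\}$ is at most the Euclidean diameter of $T$, which is at most $F(T)$ by \eqref{l2linf} and \eqref{diamF}. Hence $\mathcal D(T)\sim F(T)$. The remaining claims follow from Proposition \ref{FH} and from Theorem \ref{main} with $r=2$.
\end{proof}

\begin{remark}
The correlation integral $\mu\otimes\mu\{\|s-t\|_2\le\varepsilon\}$ lies between $q(\varepsilon)^2$ and $q(2\varepsilon)$. Theorem \ref{gauss} therefore remains true when the largest mass of a ball is replaced by this second-moment quantity.
\end{remark}

\end{document}
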